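# Lossless Equivariant Layers Cannot Drop Non-Invariant Channels: Wasserman's Conjecture for Symmetric and Linear Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature space of an equivariant network has $a$ invariant channels and $b$ non-invariant ones. By Schur's lemma, a linear layer that loses no information cannot decrease $b$. Nonlinear layers can change the type of their features, so it is unclear whether they obey the same law. For finite groups, this question is a conjecture made by Wasserman in 1991, the isovariant Borsuk–Ulam conjecture. It is known for solvable groups and for some simple groups of small degree or rank. Here, we prove it for all symmetric and alternating groups, for all linear groups $GL_n(q)$ and $PSL_n(q)$, for all groups of Lie type of rank at most two, and for all but finitely many groups of Lie type of each rank. In particular, it holds for every finite reflection group. For these symmetries, no depth, no nonlinearity and no number of extra invariant channels can make up for one missing non-invariant channel.

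## 1 Introduction

Designing an equivariant network starts with choosing the representation carried by each feature space. For DNA sequences, Mallet and Vert [12] showed that, up to a change of basis, this amounts to choosing two integers: the numbers $a$ and $b$ of channels that keep and change their sign under reverse complementation (RC). They found that the ratio $a/(a+b)$ affects accuracy. They classified the linear layers and the pointwise activations that preserve the type, and left open the nonlinear layers that change it.

For other groups, type-preserving pointwise activations are classified in [15], and Gibson et al. [9] determine when two irreducible representations are linked by a nonzero piecewise linear map. Such maps may destroy information. In particular, they may make their output more symmetric than their input, a defect studied by Lin et al. [11]. We ask whether a nonlinear layer *without* this defect can lower $b$, when $a$ is allowed to grow freely.

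Topologists call such layers isovariant maps, and Wasserman [18] conjectured that the answer is negative for every finite group. He proved this for solvable groups and reduced the problem to simple groups. He also settled the groups satisfying a *prime condition*, which holds for $A_n$ only when $n\le 11$. Nagasaki and Ushitaki [14] added the groups $PSL_2(q)$. Sumi [16] studied the linear inequalities inherited from subgroups and, as we recall his results, checked further groups of small degree or rank. For arbitrary groups, $b$ can drop by at most a constant factor [13]. To our knowledge, the conjecture was open for the symmetric groups, and no family of simple groups of unbounded rank had been settled.

In this paper, we settle the alternating groups and the linear groups completely, along with the other groups of Lie type in low rank or over large fields. The main new step is an inequality for long cycles, which is false inside a cyclic group but true inside the symmetric group. We do not obtain the conjecture for all finite groups, and Section 4 lists the cases that remain.

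## 2 Methods

### 2.1 Feature spaces and lossless layers

Let $G$ be a finite group. Representations are real and finite-dimensional, and $V^H$ denotes the subspace fixed by a subgroup $H$. We set
$$a(V)=\dim V^G,\qquad b(V)=\dim V-\dim V^G .$$

**Definition 1.** *A* layer *is a continuous equivariant map $\Phi:V\to W$. It is* lossless *if it is injective, and* isovariant *if $v$ and $\Phi(v)$ have the same stabilizer for every $v$.*

A layer may thus be a whole network. Lossless layers are isovariant. Conversely, an isovariant layer becomes lossless once we append finitely many invariant polynomials that separate the orbits.

We first treat the setting of [12]. A feature space of type $(a,b)$ consists of all signals $\mathbb Z\to V$, where $V$ is a representation of $\mathbb Z_2$ with $a(V)=a$ and $b(V)=b$. It carries the induced action of $\mathbb Z\rtimes\mathbb Z_2$ and the product topology.

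**Theorem 1.** *There is a continuous, injective, translation- and RC-equivariant map from type $(a,b)$ to type $(a',b')$ if and only if $a\le a'$ and $b\le b'$.*

This is a direct consequence of the classical Borsuk–Ulam theorem. It says that, for DNA, nonlinear layers allow the same lossless changes of type as linear ones.

Larger groups are less rigid. If $\mathbb Z_6$ acts on $\mathbb C$ by rotations, then $z\mapsto(z^2,z^3)$ is a lossless layer whose source and target have no irreducible component in common. Individual multiplicities are therefore not conserved.

### 2.2 Conservation of non-invariant channels

Call an integer $k$ *light* if $\sum_{p\mid k}1/p\le1$, where $p$ runs over primes. The smallest integer that is not light is $30$. Wasserman's prime condition asks that all element orders be light.

**Theorem 2.** *Suppose that each nonabelian composition factor of $G$ is one of the following:*

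1. *an alternating group $A_n$;*
2. *a group $PSL_n(q)$;*
3. *a group of Lie type whose $BN$-pair has rank at most two;*
4. *a group of Lie type with $q\ge q_0$, where $q_0$ depends only on the root system;*
5. *a group satisfying the prime condition.*

*Then every isovariant layer $V\to W$, and in particular every lossless one, satisfies $b(V)\le b(W)$.*

Case 5 is Wasserman's. Besides $PSL_2$ and $PSL_3$, case 3 covers $PSU_3$, $PSU_4$, $PSU_5$, $PSp_4$, $G_2$, ${}^3D_4$ and the Suzuki and Ree groups, over every field. Theorem 2 follows by combining Theorems 3 to 6 below.

### 2.3 From layers to monotone functions

For a function $\psi$ on $G$ and a nonempty subset $A$, we write $\psi[A]$ for the average of $\psi$ over $A$.

**Definition 2.** *A class function $\psi:G\to\mathbb R$ is* monotone *if $\psi(1)=0$, if $\psi(g)$ depends only on $\langle g\rangle$, and if $\psi[H]\le\psi[K]$ whenever $H\trianglelefteq K\le G$ and $[K:H]$ is prime. The group $G$ is* conservative *if $\psi[G]\ge0$ for every monotone $\psi$.*

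The next statement recasts the arguments of [18] in this language, in the spirit of [14, 16]. We claim no novelty for it.

**Theorem 3.** *If $G$ is conservative, every isovariant layer satisfies $b(V)\le b(W)$. Conservative groups are closed under quotients and extensions. They include the solvable groups and the groups satisfying the prime condition.*

The prime condition works because $\psi(g)\ge0$ when $g$ has light order. For an element of order $30$, this inequality can fail (Appendix A.1).

### 2.4 Permutation groups

Let $G_k=S_k$ when $k$ is even and $G_k=A_k$ when $k$ is odd, so that $G_k$ contains the $k$-cycles.

**Theorem 4.** *For every $k$, every monotone function on $G_k$ is nonnegative on $k$-cycles. Consequently, all the groups $A_n$ and $S_n$ are conservative.*

The proof compares a cycle with elements far outside the group that it generates. Dihedral subgroups bound the possible loss in terms of the values of $\psi$ on involutions. Next, the largest prime factor of $k$ gives a power of the cycle that acts without fixed points on a large group of involutions. This forces a gain which is at least as large as the loss.

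### 2.5 Groups of Lie type

**Theorem 5.** *For all $n$ and $q$, the groups $SL_n(q)$, $PSL_n(q)$ and $GL_n(q)$ are conservative.*

Here invariant subspaces play the role of cycles. Repeated eigenvalues introduce negative weights, which we control by Fourier analysis on unitriangular groups.

For the other types, let $\mathbf G$ be a simple, simply connected algebraic group with a Steinberg endomorphism $F$. As usual, $q$ is the common absolute value of the eigenvalues of $F$ on the character lattice. Let $N$ be the number of positive roots, and let $f$ be the number of parabolic subgroups containing a given maximal torus.

**Theorem 6.** *The finite group $\mathbf G^F$ is conservative if its $BN$-pair has rank at most two, or if $q\ge 4N(f+1)+1$.*

## 3 Applications

**Sets, graphs and hypergraphs.** A tensor of order $k$ on $n\ge k$ points has $B_k$ invariant channels under $S_n$, where $B_k$ is the Bell number. If a network on such tensors is lossless, then so is the map from its input to each hidden feature space. By Theorem 2, every hidden feature space then has
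$$b\ \ge\ n^k-B_k ,$$
whichever representations it uses, and the identity layer attains this bound. Below it, some input and a genuinely different relabeling of that input receive identical features.

**Steerable networks on lattices.** Let $G$ be the point group of a steerable network on $\mathbb Z^d$ [3], and suppose that $G$ is covered by Theorem 2. A continuous injective equivariant map between feature spaces restricts to a lossless layer between their constant signals. Hence $b$ cannot decrease, whatever the receptive field.

**Reflection groups.** Apart from alternating groups, the nonabelian composition factors of finite real reflection groups are $PSU_4(2)$, $Sp_6(2)$ and $\Omega_8^+(2)$. Their elements have order at most $15$ [4]. Theorem 2 therefore covers all these reflection groups and their rotation subgroups, including the symmetries of the hypercube in every dimension.

## 4 Conclusion

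We showed that, for a large class of finite groups, the number of non-invariant channels constrains nonlinear layers exactly as it constrains linear ones. This proves Wasserman's conjecture for the alternating groups and the projective special linear groups.

The full conjecture remains open. Our results do not cover the sporadic groups that violate the prime condition, nor finitely many groups of types $F_4$, $E_6$, ${}^2E_6$, $E_7$ and $E_8$. They also leave out the unitary, symplectic and orthogonal groups of rank at least three over fields that are small compared with the rank.

## A Appendix

### A.1 Illustration of monotone functions

On $\mathbb Z_{30}$, define $\psi$ according to the order of the element:

| order | 1, 2, 3, 5 | 6 | 10 | 15 | 30 |
|---|---|---|---|---|---|
| $\psi$ | $0$ | $3$ | $5/2$ | $15/8$ | $-1/8$ |

Its average is $0$ on the subgroups of order $1,2,3,5$, and $1$ on the others. So $\psi$ is monotone, although it is negative on the generators. The cycle inequality of Theorem 4 thus cannot be proved within the cyclic group.

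This example also shows why the Aramata–Brauer induction theorem [1] does not settle the question. That theorem uses all nontrivial characters of cyclic subgroups, whereas monotonicity does not control characters whose order has several prime factors.

### A.2 Proof of Theorem 1

We use the Borsuk–Ulam theorem in the following form [8]. If a group of prime order acts freely on the unit spheres of two representations $A$ and $B$, and there is an equivariant map $S(A)\to S(B)$, then $\dim A\le\dim B$.

Let $\Phi:V\to W$ be isovariant, and let $H\trianglelefteq K$ have prime index. Choose invariant inner products. Let $A$ be the orthogonal complement of $V^K$ in $V^H$, and $B$ that of $W^K$ in $W^H$. For $v\in S(A)$, the vector $\Phi(v)$ is fixed by $H$ but not by $K$, so its projection on $B$ is nonzero. Normalizing gives a $K/H$-equivariant map $S(A)\to S(B)$. Hence
$$\dim V^H-\dim V^K\le\dim W^H-\dim W^K. \tag{1}$$

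*Proof of Theorem 1.* The constant signals are those fixed by all translations. A map as in the theorem therefore restricts to a lossless $\mathbb Z_2$-layer between them, and (1) gives $b\le b'$. On fixed vectors, it is a continuous injection $\mathbb R^a\to\mathbb R^{a'}$, so $a\le a'$ by invariance of domain. Conversely, these inequalities provide an equivariant linear injection, which we apply at each position. □

### A.3 Proof of Theorem 3

We first collect the rules used in all later proofs. We write $\mu$ for the Möbius function and $\varphi$ for Euler's function.

**Lemma 7.** *Let $\psi$ be monotone on $G$.*

- **(R1)** *Restrictions of monotone functions, their pullbacks along surjective homomorphisms, and their averages are monotone. For $H\trianglelefteq K\le G$, the function $\psi_H(xH)=\psi[xH]-\psi[H]$ is monotone on $K/H$.*
- **(R2)** *If $H\trianglelefteq K$ has solvable quotient, then $\psi[H]\le\psi[K]$. In particular, solvable subgroups have nonnegative averages. If the index is prime, then $\psi[H]\le\psi[xH]$ for all $x\in K$.*
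- **(R3)** *If $\lambda:K\to\mathbb C^*$ is a character of prime order, then $m_\lambda:=-(\psi\bar\lambda)[K]\ge0$. If $K$ is elementary abelian, then $\psi=\sum_{\lambda\ne1}m_\lambda(1-\lambda)$ on $K$.*
- **(R4)** *If a subgroup $T$ of order prime to $p$ normalizes two $p$-subgroups $U'\trianglelefteq U$, then $\psi[TU']\le\psi[TU]$.*
- **(R5)** *Let $C=\langle g\rangle$, and let $C^e$ denote its subgroup of index $e$. For $n$ dividing $|C|$,*
$$\psi[gC^n]=\frac n{\varphi(n)}\sum_{e\mid n}\frac{\mu(e)}e\,\psi[C^e]. \tag{2}$$
*If $|C|$ is light, then $\psi(g)\ge0$.*

*Proof.* (R1) Under a surjection, a normal inclusion of prime index maps to such an inclusion or to an equality, and lifts to such an inclusion. It remains to check that $\psi_H(xH)$ depends only on $\langle xH\rangle$. Every generator of this group is $x^jH$ with $j$ prime to $|K|$. The map $y\mapsto y^j$ is then a bijection $xH\to x^jH$ that preserves $\psi$.

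(R2) Refine the inclusion into steps of prime index. In one such step, all nontrivial cosets have the same average by (R1), and this average is therefore at least $\psi[H]$.

(R3) If $\lambda$ has order $p$ and kernel $H$, and $x\notin H$, then $m_\lambda=(\psi[xH]-\psi[H])/p$. The expansion follows from Fourier inversion and $\psi(1)=0$.

(R4) We use an argument familiar from the theorem of Uchida and van der Waall [17]. Using a characteristic series, we may assume that $U/U'$ is elementary abelian. Fourier decomposition on $U/U'$ gives
$$\operatorname{Ind}_{TU'}^{TU}1=1+\sum_\lambda\operatorname{Ind}_{T_\lambda U}^{TU}\tilde\lambda .$$
Here $\lambda$ runs over representatives of the $T$-orbits of nontrivial characters of $U/U'$, $T_\lambda$ is the stabilizer, and $\tilde\lambda(tu)=\lambda(u)$. Take the inner product with $\psi$ and apply (R3).

(R5) The function $\sum_{e\mid n}\mu(e)1_{C^e}$ is the indicator of the $|C|\varphi(n)/n$ elements that generate $C/C^n$. Together with (R1), this gives (2).

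Now take $n=|C|$. Write each $e$ with $\mu(e)=-1$ as $e'p$, where $p$ is its largest prime factor. By (R2), the term of $e$ has absolute value at most $1/p$ times the term of $e'$. If $n$ is light, the positive terms thus absorb the negative ones. □

*Proof of Theorem 3.* Given an isovariant layer, let $\chi=\chi_W-\chi_V$ be the difference of the characters. Let $\psi(g)$ be the average of $\chi(1)-\chi(h)$ over the generators $h$ of $\langle g\rangle$. Then
$$\psi[H]=\chi(1)-(\dim W^H-\dim V^H).$$
So $\psi$ is monotone by (1), and $\psi[G]=b(W)-b(V)$.

Closure under quotients follows by pulling back. Closure under extensions follows from $\psi[G]=\psi[H]+\psi_H[G/H]$. The last assertion follows from (R2) and (R5). □

### A.4 Proof of Theorem 4

Let $k\ge30$, let $\psi$ be monotone on $G_k$, and let $C$ be generated by a $k$-cycle $g$. Put $s=\lfloor k/4\rfloor$. For $1\le j\le s$, the products of $2j$ disjoint transpositions form a single conjugacy class of $G_k$. Let $t_j\ge0$ be the value of $\psi$ on this class, and set
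$$h=\max_{2\le j\le s}t_j .$$
We prove a lower bound and an upper bound in terms of $h$, before proving Theorem 4.

**Lemma 8.** *Let $k=pM$, with $p$ an odd prime and $M\ge4$. If $x\in C$ has order $p$, then*
$$\psi(x)\ge\frac{3\lfloor M/4\rfloor}{M}\,h .$$

*Proof.* We first show that
$$t_i\ge\frac ij\,t_j\qquad(1\le i\le j\le s). \tag{3}$$
Let the additive group $\mathbb F_4^{\,j}$ act by translations on $j$ disjoint blocks of four points. On a vector of Hamming weight $i$, the value of $\psi$ is $t_i$.

Consider a character $\lambda$ that is nontrivial exactly on a nonempty set $S$ of coordinates. The average of $1-\lambda$ over the vectors with support $I$ is $w(|I\cap S|)$, where $w(y)=1-(-1/3)^y$. The ratio $w(y)/y$ decreases on the positive integers, so
$$w(|I\cap S|)\ge \frac{|I\cap S|}{|S|}\,w(|S|).$$
Average over all $I$ of size $i$, and sum over $\lambda$ with the nonnegative weights of (R3). This gives (3).

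Now identify the points with $\mathbb Z_p\times\{1,\dots,M\}$, so that $x$ shifts the first coordinate. Choose $\lfloor M/4\rfloor$ disjoint sets of size four in the second factor. This produces $i=p\lfloor M/4\rfloor$ blocks, which $x$ permutes in orbits of length $p$. Let $E\le\mathbb F_4^{\,i}$ consist of the vectors whose sum over each orbit is zero.

The element $x$ normalizes $E$. Since $p$ is odd, it fixes no nonzero vector of $E$. All elements of $xE$ are therefore conjugate to $x$ under $E$, and (R2) gives $\psi(x)\ge\psi[E]$.

Two nonzero elements of $\mathbb F_4$ can sum to zero, and so can three. Each orbit thus supports zero-sum vectors of weights $0,2,3,\dots,p$. It follows that $E$ contains a vector of every weight $j$ with $2\le j\le i$. The $\mathbb F_4$-line through that vector is a subgroup of $E$ with average $3t_j/4$, so $\psi[E]\ge3t_j/4$.

Using (3) for $j>i$, we obtain $\psi[E]\ge\frac{3i}{4s}h$. The lemma follows from $s\le pM/4$. □

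**Lemma 9.** *If $k$ is even and $Z$ is the Sylow $2$-subgroup of $C$, then*
$$\psi[C^2]\le h,\qquad \psi[C]-\psi[Z]\le h/2 .$$
*If $k$ is odd and not a prime power, then $\psi[C]\le2h$.*

*Proof.* Identify $C$ with the translations of $\mathbb Z_k$.

Suppose that $k$ is even. The reflections $y\mapsto c-y$ form two cosets $\tau C^2$ and $\tau'C^2$, each made of conjugate elements. Choose $\tau$ to be even, and put $t=\psi(\tau)=t_s$ and $t'=\psi(\tau')$. By (R2),
$$\psi[C^2]\le t,\qquad \psi[C]\le(t+t')/2 .$$
It remains to show that $\psi[Z]\ge t'/2$. Let $z$ be the involution of $Z$.

- If $k\equiv2\pmod4$, then $Z=\langle z\rangle$ and $z$ is conjugate to $\tau'$, so $\psi[Z]=t'/2$.
- If $4\mid k$, then $z$ is conjugate to $\tau$, so $\psi[Z^2]\ge t/2$. We may take $\tau'\in\tau Z$. Apply (R2) to the subgroup $\langle Z^2,\tau'\rangle$, which has index two in $\langle Z,\tau\rangle$. This gives $\psi[Z\setminus Z^2]+t\ge\psi[Z^2]+t'$. Hence $2\psi[Z]\ge2\psi[Z^2]+t'-t\ge t'$.

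Suppose next that $k\equiv1\pmod4$. All reflections are then even, and (R2) gives $\psi[C]\le t_s$.

Finally, suppose that $k\equiv3\pmod4$. Write $k=uv$, where $u\equiv3\pmod4$ is a prime power coprime to $v$. Then $v\equiv1\pmod4$ and $v\ge5$. On $\mathbb Z_u\times\mathbb Z_v$, the involution $\sigma(y,y')=(y,-y')$ is even. Let $D$ be the group of translations of the first factor, and put $A=\langle\sigma\rangle\times D$. The coset $\sigma C$ is the disjoint union of the conjugates of $\sigma D$ under translations of the second factor. Therefore
$$\psi[C]\le\psi[\sigma C]=\psi[\sigma D]=2\psi[A]-\psi[D]\le2\psi[A].$$

Let $\pi$ be the transposition of $1$ and $-1$ in $\mathbb Z_v$, and set $\iota(y,y')=(-y,\pi y')$. This is a product of two odd permutations, so it is even. It inverts $A$, and every element of $\iota A$ is an even involution moving at least $(u-1)v\ge10$ points. Hence $\psi[A]\le\psi[\iota A]\le h$. □

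*Proof of Theorem 4.* We show that $\psi(g)\ge0$ by induction on $k$. By (R5), we may assume that $k$ is not light.

For $k=30$, let $c_d$ be the average of $\psi$ on the subgroup of order $d$ in $C$. By (2) and (R2),
$$\tfrac{8}{30}\,\psi(g)=c_{30}-\tfrac{c_{15}}2-\tfrac{c_{10}}3-\tfrac{c_6}5+\tfrac{c_5}6+\tfrac{c_3}{10}+\tfrac{c_2}{15}\ \ge\ -\tfrac{c_{30}}{30}+\tfrac{c_5}6+\tfrac{c_2}{15}.$$
Lemma 9 gives $c_{30}\le c_2+h/2$, and Lemma 8 gives $c_5\ge2h/5$. So $\psi(g)\ge0$.

Now let $k>30$, let $p$ be its largest prime factor, and put $M=k/p$. Either the prime factors of $k$ are exactly $2,3,5$, or there are at least four of them. In the first case, $M$ is even and $M\ge12$. In the second case, $M\ge30$. In both cases, $p\ge5$ and $3\lfloor M/4\rfloor/M\ge5/8$.

Let $P$ be the Sylow $p$-subgroup of $C$, and put $n=k/|P|$. The identification $\mathbb Z_k=\mathbb Z_n\times\mathbb Z_{|P|}$ gives a subgroup $G_n\times P$ of $G_k$, and $g$ maps to an $n$-cycle modulo $P$. The induction hypothesis, applied to $\psi_P$, gives $\psi[gP]\ge\psi[P]$. With $x$ as in Lemma 8, we obtain
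$$\psi[gP]\ \ge\ \psi[P]\ \ge\ \left(1-\tfrac1p\right)\psi(x)\ \ge\ \tfrac45\cdot\tfrac58\,h=\tfrac h2 . \tag{4}$$

It is now enough to show that $\psi[gP]-\psi(g)\le h/2$. Subtracting two instances of (2) gives
$$\psi[gP]-\psi(g)=-\frac1{p-1}\,\frac n{\varphi(n)}\sum_{e\mid n}\frac{\mu(e)}e\,\delta_e,\qquad \delta_e=\psi[C^e]-\psi[C^{ep}]\ge0. \tag{5}$$
Only the terms with $\mu(e)=-1$ can contribute positively. Let $R$ be the product of $(\ell+1)/(\ell-1)$ over the odd primes $\ell$ dividing $n$. Extending this product to all odd integers from $3$ to $p-2$, where it telescopes, shows that $R\le(p-1)/2$. If $n'$ is the odd part of $n$, expanding the Euler products gives
$$\frac{n'}{\varphi(n')}\sum_{e\mid n',\ \mu(e)=\pm1}\frac1e=\frac{R\pm1}2 .$$
We call $n/(\varphi(n)e)$ the weight of $e$, and distinguish two cases.

- If $k$ is odd, the terms with $\mu(e)=-1$ have total weight $(R-1)/2$. By Lemma 9, $\delta_e\le\psi[C]\le2h$. So (5) is at most $(R-1)h/(p-1)\le h/2$.
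- If $k$ is even, the odd $e$ with $\mu(e)=-1$ have total weight $R-1$. For them $Z\le C^{ep}$, so $\delta_e\le h/2$ by Lemma 9. The even $e$ with $\mu(e)=-1$ have total weight $(R+1)/2$. For them $C^e\le C^2$, so $\delta_e\le h$. Thus (5) is at most $Rh/(p-1)\le h/2$.

Together with (4), this proves the first assertion.

We now show that $A_n$ is conservative, by induction on $n$, the cases $n\le2$ being trivial. Partition $A_n$ according to the cycle $c$ through the point $1$. Suppose that $c$ has length $k$.

If $k\ge n-1$, the part consists of the single even permutation $c$, and $\psi(c)\ge0$ by the first assertion.

If $k\le n-2$, the part is a coset of $H=A_{n-k}$ in a copy of $K=(S_k\times S_{n-k})\cap A_n$. This coset is a $k$-cycle in $K/H\cong S_k$. Its average is $\psi[H]+\psi_H(c)$, and both terms are nonnegative.

Hence $\psi[A_n]\ge0$. The statement for $S_n$ follows by extension. □

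### A.5 Proof of Theorem 5

We recall the facts that we need from [10, 6]; see also [7, 19]. Let $Q$ be a prime power. Class functions on the groups $GL_m(Q)$, for $m\ge0$, form a commutative graded ring under parabolic induction. If $f$ has degree $m$, the product is
$$(ff')(g)=\sum_{X}f(g|_X)\,f'(g\bmod X),$$
where $X$ runs over the $g$-invariant subspaces of dimension $m$. We write $\langle\cdot,\cdot\rangle$ for the usual inner product of class functions.

Let $r_m$ be the Deligne–Lusztig character $R_T(1)$ of the torus $T=\mathbb F_{Q^m}^*$. Let $\nu_m$ equal $(Q^m-1)r_m$ on unipotent elements and zero elsewhere. The trivial, Steinberg and Gelfand–Graev characters $1_m$, $\mathrm{St}_m$ and $\gamma_m$ satisfy
$$\sum_{m\ge0}1_mz^m=\exp\sum_{m\ge1}\frac{r_mz^m}m,\qquad \sum_{m\ge0}\mathrm{St}_mz^m=\exp\sum_{m\ge1}\frac{(-1)^{m-1}r_mz^m}m, \tag{6}$$
$$\Gamma(z):=\sum_{m\ge0}\gamma_mz^m=\exp\sum_{m\ge1}\frac{(-1)^{m-1}\nu_mz^m}m. \tag{7}$$

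For a class function $f$ on $GL_k(q)$, the Deligne–Lusztig character formula gives
$$\langle f,r_k\rangle=\frac1{q^k-1}\sum_{t\in\mathbb F_{q^k}^*}\big\langle f(t\,\cdot),\nu_{k/d}\big\rangle_{GL_{k/d}(q^d)}. \tag{8}$$
Here $d$ is the degree of $t$ over $\mathbb F_q$, so that $GL_{k/d}(q^d)$ is the centralizer of $t$.

Let $U\le GL_m(Q)$ be the upper unitriangular group, and let $U'$ be its subgroup with zero superdiagonal. For a composition $\alpha=(\alpha_1,\dots,\alpha_l)$ of $m$, put $j(\alpha)=m-l$ and $\gamma_\alpha=\gamma_{\alpha_1}\cdots\gamma_{\alpha_l}$. There are $(Q-1)^{j(\alpha)}$ characters of $U/U'$ that are nontrivial exactly on the superdiagonal entries lying inside the blocks of $\alpha$. Each of them induces $\gamma_\alpha$ from $U$.

**Lemma 10.** *Let $\eta$ be a real class function on $GL_m(Q)$ whose restriction to $U$ is monotone. Then $\langle\eta,\nu_m\rangle\ge0$. If $Q\ge3$, then*
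$$\Big(1-\frac3{(Q-1)^2}\Big)\eta[U]\ \le\ \langle\eta,\nu_m\rangle\ \le\ \Big(1+\frac2{Q-1}\Big)\eta[U]. \tag{9}$$
*Moreover, $\langle1_m,\nu_m\rangle=1$.*

*Proof.* Expanding $z\Gamma'(z)/\Gamma(z)$ and using (7) gives
$$\nu_m=\sum_\alpha(-1)^{j(\alpha)}\alpha_1\gamma_\alpha .$$
Only $\alpha=(1,\dots,1)$ contributes to $\langle1_m,\nu_m\rangle$, which proves the last assertion.

Below, sums run over the compositions with $j(\alpha)\ge1$. For these, $m_\alpha:=-\langle\eta,\gamma_\alpha\rangle$ is nonnegative by (R3), and
$$\langle\eta,\nu_m\rangle=\eta[U]-\sum_\alpha(-1)^{j(\alpha)}\alpha_1m_\alpha. \tag{10}$$
Applying (R3) to $\eta_{U'}$ on $U/U'$ gives
$$\sum_\alpha(Q-1)^{j(\alpha)}m_\alpha=\eta[U]-\eta[U']\le\eta[U].$$
We have $\alpha_1\le j(\alpha)+1$. When $Q\ge3$, the ratio $(j+1)/(Q-1)^j$ decreases for $j\ge1$. Its values at $j=2$ and $j=1$ bound the even and the odd terms of (10), respectively. This proves (9), whose lower bound is nonnegative.

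For $Q=2$, we use the regular character $\rho_m$. Put $[m]!=\prod_{i=1}^m(Q^i-1)$. The restriction of $\mathrm{St}_m$ to unipotent elements is $\rho_m/[m]!$, and this restriction respects products. Set $S(z)=\sum_m\rho_mz^m/[m]!$. Equations (6) and (7) give $S(Qz)=\Gamma(z)S(z)$, which is the classical recursion
$$\rho_m=\sum_{i=1}^m\frac{[m-1]!}{[m-i]!}\,\gamma_i\,\rho_{m-i}.$$
Iterating it, we get $\rho_m=\gamma_1^m+\sum_\alpha c_\alpha\gamma_\alpha$ with $c_\alpha\ge[m-1]!/[m-\alpha_1]!$. Since $\langle\eta,\rho_m\rangle=\eta(1)=0$, it follows that $\eta[U]=\sum_\alpha c_\alpha m_\alpha$.

By (10), it suffices to check that $c_\alpha\ge\alpha_1$ when $j(\alpha)$ is even, in which case $m\ge3$. This is clear if $\alpha_1=1$. Otherwise, $c_\alpha\ge2^{m-1}-1\ge m\ge\alpha_1$. □

**Lemma 11.** *Let $H$ be $GL_k(q)$ or $SL_k(q)$. Let $\psi$ be monotone on $H$ and invariant under conjugation by $GL_k(q)$. Then $\sum_{g\in H}\psi(g)r_k(g)\ge0$.*

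*Proof.* Extend $\psi$ by zero to $GL_k(q)$. We show that, for each $d\mid k$, the elements of degree $d$ contribute nonnegatively to (8).

Put $Q=q^d$, and let $U$ be the unitriangular subgroup of $GL_{k/d}(Q)$. For $e\mid d$, put $T_e=\mathbb F_{q^e}^*\cap H$. The function $\eta_e(y)=\psi[T_ey]-\psi[T_e]$ is a class function on $GL_{k/d}(Q)$. It is monotone on $U$, by (R1) applied in $T_e\times U$.

Unipotent elements lie in $H$, so the elements $t\notin H$ contribute nothing. By Möbius inversion, the contribution of degree $d$ is a positive multiple of
$$\sum_{e\mid d}\mu(d/e)\,|T_e|\,x_e,\qquad x_e=\psi[T_e]+\langle\eta_e,\nu_{k/d}\rangle. \tag{11}$$
By Lemma 10, each $x_e$ is nonnegative, which settles $d=1$.

For $d\ge2$, let $c\le1\le c'$ be the two constants in (9), and put $B=\psi[T_dU]\ge0$. We have $\eta_e[U]=\psi[T_eU]-\psi[T_e]$ and $0\le\psi[T_e]\le\psi[T_eU]\le B$. Hence $x_d\ge cB$ and $x_e\le c'B$. So (11) is at least $|T_d|\,B\,(c-c'\sigma)$, where
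$$\sigma=\sum_{e\mid d,\ e<d}\frac{|T_e|}{|T_d|}.$$

For $H=SL_k(q)$, surjectivity of the norm gives $|T_e|=\frac{q^e-1}{q-1}\gcd(k/e,q-1)$. For both choices of $H$, we therefore have
$$\frac{|T_e|}{|T_d|}\le\gcd(d/e,q-1)\,\frac{q^e-1}{q^d-1}.$$
This gives $\sigma\le1/2$ for $d=2$ and $\sigma\le3/7$ for $d=3$. For $d\ge4$, it gives
$$\sigma\le\frac{q-1}{q^d-1}\sum_{1\le e\le d/2}q^e\le\frac q{q^{d/2}+1}\le\frac25 .$$

If $Q\ge8$, then $c'\sigma\le9/14<46/49\le c$. The only other case is $q=d=2$, where $\sigma=1/3$, $c'=5/3$ and $c=2/3$. In every case, $c\ge c'\sigma$. □

*Proof of Theorem 5.* By Theorem 3, it suffices to treat $G=SL_n(q)$. We argue by induction on $n$, the case $n=1$ being trivial. Averaging $\psi$ under conjugation by $GL_n(q)$ preserves both monotonicity and $\psi[G]$, so we may assume that $\psi$ is invariant.

Differentiating the first identity in (6) gives $n\,1_n=\sum_{k=1}^nr_k1_{n-k}$. Let $P_X$ be the stabilizer in $G$ of a subspace $X\subseteq\mathbb F_q^n$. Then
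$$n\sum_{g\in G}\psi(g)=\sum_{X\ne0}\ \sum_{g\in P_X}\psi(g)\,r_{\dim X}(g|_X).$$
The term $X=\mathbb F_q^n$ is nonnegative by Lemma 11.

If $\dim X=k<n$, let $K$ be the pointwise stabilizer of $X$ in $G$. It has a normal unipotent subgroup with quotient $SL_{n-k}(q)$, so it is conservative by induction. Moreover, $P_X/K\cong GL_k(q)$. Since $\langle1_k,r_k\rangle=1$, the term of $X$ equals
$$|P_X|\big(\psi[K]+\langle\psi_K,r_k\rangle\big).$$
This is nonnegative by Lemma 11. □

### A.6 Proof of Theorem 6

Boldface letters denote $F$-stable algebraic subgroups, and ordinary letters denote their groups of $F$-fixed points. We write $s(\cdot)$ for the split rank, and $r=s(\mathbf G)$ is the rank of the $BN$-pair. We use two standard identities [5, 6]; see also [2, 7]:
$$1_G=\sum_J(-1)^{|J|}\operatorname{Ind}_{P_J}^G\mathrm{St}_{L_J},\qquad \mathrm{St}_L=\frac1{|L|}\sum_{\mathbf T\subseteq\mathbf L}(-1)^{s(\mathbf L)+s(\mathbf T)}\,|T|\operatorname{Ind}_T^L1 .$$
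The first sum runs over the standard parabolic subgroups $P_J=L_JU_J$. The second runs over the $F$-stable maximal tori of $\mathbf L$.

*Proof of Theorem 6.* The group $\mathbf P_J$ has $|G|/|P_J|$ conjugates under $G$. Each conjugate has $|U_J|$ Levi subgroups stable under $F$, and each of its $F$-stable maximal tori lies in exactly one of them. Pairing the two identities with $\psi$ therefore gives
$$\psi[G]=\frac1{|G|}\sum_{\mathbf T}|T|\,\Sigma(\mathbf T),\qquad \Sigma(\mathbf T)=\sum_{\mathbf P\supseteq\mathbf T}(-1)^{s(\mathbf T)-d(\mathbf P)}\,\psi[TU_{\mathbf P}]. \tag{12}$$
Here $\mathbf P$ runs over $F$-stable parabolic subgroups, $U_{\mathbf P}$ is the group of $F$-fixed points of the unipotent radical, and $d(\mathbf P)=r-|J|$ for a conjugate of $\mathbf P_J$. We show that every $\Sigma(\mathbf T)$ is nonnegative.

On the real cocharacter space of $\mathbf T$, the endomorphism $F$ acts as $q\theta$, where $\theta$ is an isometry of finite order. The root hyperplanes cut the fixed space of $\theta$, which has dimension $s(\mathbf T)\le r$, into a complete fan of pointed cones. These cones correspond to the subgroups $\mathbf P$ in (12), and the cone of $\mathbf P$ has dimension $d(\mathbf P)$. The zero cone contributes $\pm\psi[T]$.

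If the cone of $\mathbf P'$ is a face of that of $\mathbf P$, then $U_{\mathbf P'}\trianglelefteq U_{\mathbf P}$. By (R2) and (R4),
$$0\le\psi[T]\le\psi[TU_{\mathbf P'}]\le\psi[TU_{\mathbf P}]. \tag{13}$$

**Rank at most two.** If $s(\mathbf T)=0$, then $\Sigma(\mathbf T)=\psi[T]$. If $s(\mathbf T)=1$, the only negative term is $-\psi[T]$, and either ray absorbs it by (13). If $s(\mathbf T)=2$, the negative terms come from the rays. Match each ray with the two-dimensional cone that follows it clockwise, and apply (13).

**Large fields.** Put $\varepsilon=4N/(q-1)$. We claim that, for every $\mathbf P$,
$$\psi[TU_{\mathbf P}]-\psi[T]\le\varepsilon\,\psi[TU_{\mathbf P}]. \tag{14}$$

First, the restriction of a root $\alpha$ to $T$ has order $j\ge(q-1)/4$. Indeed, the character group of $T$ is $\Lambda/(F-1)\Lambda$, where $\Lambda$ is the character lattice of $\mathbf T$. So $j\alpha=(F-1)\omega$ for some nonzero $\omega\in\Lambda$, and $j|\alpha|\ge(q-1)|\omega|$. The weight $\omega$ has a nonzero integer pairing with some coroot $\beta^\vee$. Hence $|\omega|\ge|\beta|/2\ge|\alpha|/(2\sqrt3)$.

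Next, refine the lower central series of the unipotent radical of $\mathbf P$, so that each quotient is the product of the root groups in one $F$-orbit. Taking fixed points gives a $T$-stable normal series
$$U_{\mathbf P}=U_0\ge U_1\ge\dots\ge U_l=1,\qquad l\le N,$$
with abelian quotients. The roots of the $i$-th orbit have a common kernel $T_0$ in $T$, of index $j\ge(q-1)/4$.

An element $t\in T\setminus T_0$ has no nontrivial fixed point on $U_{i-1}/U_i$. The coset $tU_{i-1}$ is then a disjoint union of conjugates of $tU_i$, so these two cosets have the same average. Consequently, by (R2) and (R4),
$$\psi[TU_{i-1}]-\psi[TU_i]=\frac{\psi[T_0U_{i-1}]-\psi[T_0U_i]}j\le\frac{\psi[TU_{\mathbf P}]}j .$$
Summing over $i$ proves (14).

By hypothesis, $\varepsilon\le1/(f+1)$. So (13) and (14) give $0\le\psi[TU_{\mathbf P}]-\psi[T]\le\psi[T]/f$. By Euler's relation for a complete fan, the signs in $\Sigma(\mathbf T)$ add up to $1$. There are at most $f$ terms, and therefore
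$$\Sigma(\mathbf T)\ge\psi[T]-f\cdot\frac{\psi[T]}f=0 .$$
□

### A.7 Proof of Theorem 2

Every simple group of Lie type is a quotient of some $\mathbf G^F$, except for the Tits group. The elements of the Tits group have order at most $16$ [4], so it satisfies the prime condition. By Theorems 3 to 6, all composition factors of $G$ are thus conservative. By Theorem 3, $G$ is conservative, and every isovariant layer satisfies $b(V)\le b(W)$. □
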